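# Optimal agnostic tests can be free of contradictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous exponential family, every linear inequality on the natural parameter has a uniformly most powerful unbiased (UMPU) agnostic test. We ask whether these tests can reach conclusions that no parameter value satisfies. If the family is log-concave, we show that their p-values obey the union bound. As a result, tests of level at most $1/(d+1)$ on $d$ parameters never contradict each other, and this constant is sharp. If the family is not log-concave, three tests on independent groups can be contradictory at any level. Finally, we consider an arbitrary number of independent one-parameter log-concave groups. With two observations per group, contradictions can occur at every level. With three, all the optimal 95% intervals for linear combinations agree with one parameter value. With $n$, the critical level is $\frac12-\frac{2}{3\sqrt{2\pi n}}+O(1/n)$.

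## 1 Introduction

A data analysis seldom tests a single hypothesis, and its conclusions are read together. For instance, a report that asserts $\theta_1>1$, $\theta_2>1$ and $\theta_1+\theta_2\le 2$ is certainly wrong, however good each of its tests may be.

This concern is central for agnostic tests, which may accept a hypothesis, reject it or remain undecided (Berg, 2004). Coscrato, Izbicki and Stern (2018) develop these tests in two directions. They derive UMPU agnostic tests in exponential families. They also study logical coherence, which amounts to basing all tests on one region estimator (Esteves et al., 2016). The two directions meet in their result that, under suitable conditions, the UMPU unilateral tests about a *single coordinate* of the parameter are coherent.

However, every linear combination of the coordinates has its own UMPU tests, and each combination conditions on a different statistic. Taken together, these tests need not be coherent at any level (Example 4). Here, we ask whether they meet the more basic requirement that their conclusions can all be true.

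This requirement goes back to Lehmann (1957), who calls it compatibility and assumes it in order to assemble optimal tests into optimal multiple decision procedures. Schervish (1996) shows that UMPU p-values for interval hypotheses are not monotone in the hypothesis. More recently, Reimann et al. (2022) study the coherence of Bayesian three-way tests, and Bar-Lev and Hoessly (2026) determine when different p-values for one hypothesis agree in one-parameter families. We know of no earlier general criterion for the compatibility of UMPU tests of linear hypotheses.

Section 2 defines the tests and their contradictions. Section 3 shows that log-concavity is the property that limits contradictions. Its main tool is a theorem from convex geometry due to Ball (1988). Section 4 obtains guarantees for independent groups that do not depend on the number of parameters. The proofs are collected in Section 6.

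## 2 Contradictions between optimal tests

We use the following model for the sufficient statistic, $X\in\mathbb R^d$.

**Assumption 1.**

1. $X$ has density $f_\theta(x)=h(x)\exp(\theta\cdot x-K(\theta))$, where $h$ is positive and continuous on an open convex set $\mathcal X$ and vanishes elsewhere.
2. $\Theta$ is the interior of $\{\theta:\int e^{\theta\cdot x}h(x)\,dx<\infty\}$. It is nonempty, and $f_\theta$ is bounded for each $\theta\in\Theta$.

Write $\psi=-\log h$. The family is *log-concave* if $\psi$ is convex. Boundedness at the parameters near $\theta$ implies that $f_\theta$ decays exponentially. Every integrable log-concave function has such decay. Hence, in the log-concave case, boundedness is automatic and the set in item 2 is already open.

**Definition 2.** Let $v=(u,c)$, where $u\in\mathbb R^d\setminus\{0\}$ and $c=u\cdot\theta$ for some $\theta\in\Theta$. The *linear hypothesis* $H_v$ is $\{\theta\in\Theta:u\cdot\theta\le c\}$. For $x\in\mathcal X$ and $\alpha+\beta\le1$, its p-value and its $(\alpha,\beta)$-level test are

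$$
p_v(x)=\frac{\int_0^\infty e^{ct}h(x+tu)\,dt}{\int_{-\infty}^\infty e^{ct}h(x+tu)\,dt},
\qquad
\phi_v(x)=\begin{cases}0\ \text{(accept)}&\text{if }p_v(x)>1-\beta,\\ 1\ \text{(reject)}&\text{if }p_v(x)<\alpha,\\ \tfrac12\ \text{(agnostic)}&\text{otherwise.}\end{cases}
$$

Thus $p_v$ is the usual p-value conditional on the projection of $X$ orthogonal to $u$. It is continuous in $(x,c)$, increasing in $c$ and unchanged by positive rescaling of $v$. Also, $p_{-v}=1-p_v$.

The rejection and acceptance regions of $\phi_v$ are the critical regions of the standard UMPU tests of $H_v$ and $H_{-v}$ (Lehmann and Romano, 2005, Theorem 4.4.1). By the argument of Coscrato et al. (2018), $\phi_v$ is therefore a UMPU agnostic test. When $\alpha=\beta$, the values of $c$ at which it is agnostic form the equal-tailed conditional $1-2\alpha$ confidence interval for $u\cdot\theta$.

**Definition 3.** The *conclusion* of $\phi_v$ is $H_v$ if it accepts, $\Theta\setminus H_v$ if it rejects, and $\Theta$ otherwise. Finitely many tests are *contradictory* at $x$ if their conclusions have empty intersection. For $\alpha\le\frac12$, a family is *$\alpha$-compatible* if no finite set of its $(\alpha,\alpha)$-level tests is contradictory at any $x\in\mathcal X$.

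Tests that are contradictory at $x$ remain so near $x$. Hence, every contradiction has positive probability under every $\theta$.

**Example 4 (Exponential lifetimes).** Observe independent exponential variables with rates $\lambda_1,\dots,\lambda_d$. Fix $x$ and a nonempty set of indices $A$. At $x$, the hypothesis $\sum_{j\in A}x_j\lambda_j\le c$ has p-value $1-e^{-c}$.

If $1-e^{-c}<\alpha<1-e^{-2c}$, the tests conclude that $x_1\lambda_1>c$ and $x_2\lambda_2>c$, but not that the sum exceeds $2c$. So they are not based on a region estimator.

In higher dimensions the failure is more serious. Let $\alpha=\beta=0.05$ and $d=59$. The tests conclude that $x_j\lambda_j>0.051$ for every $j$, and also that $\sum_jx_j\lambda_j\le3$. Since $59\times0.051>3$, some tests are contradictory at every sample point.

## 3 The role of log-concavity

### 3.1 A union bound for p-values

Although they come from different conditional distributions, the p-values of a log-concave family are subadditive, as posterior probabilities are.

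**Theorem 5.** *Consider a log-concave family and $x\in\mathcal X$.*

1. *If $H_{v_1},\dots,H_{v_m}$ cover $\Theta$, then $\sum_ip_{v_i}(x)\ge1$.*
2. *If $H_v\subseteq H_{v_1}\cup\dots\cup H_{v_m}$, then $p_v(x)\le\sum_ip_{v_i}(x)$.*
3. *Tests of levels $(\alpha_i,\beta_i)$ with $\sum_i\max(\alpha_i,\beta_i)\le1$ are never contradictory.*

The usual Bonferroni argument shows only that a contradiction has probability at most $\sum_i\max(\alpha_i,\beta_i)$. Theorem 5 shows that this probability is zero until the sum exceeds 1. It also yields a guarantee for any number of tests.

**Corollary 6.** *Every log-concave family with $d$ parameters is $\frac1{d+1}$-compatible.*

For instance, 5% tests are safe in every log-concave family with at most 19 parameters. Since linear maps preserve log-concavity, this includes regression models with canonical link and independent log-concave responses.

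The constant is that of the Minkowski–Radon inequality for chords through the centroid of a convex body, and it has the same extremal case.

**Example 7 (Sharpness).** Let $h$ be the indicator of an open simplex with vertices $e_0,\dots,e_d$. Let $x=\sum_ib_ie_i$ in barycentric coordinates, and let $u_i=x-e_i$. Since $\sum_ib_iu_i=0$, the hypotheses $u_i\cdot\theta\le0$ cover $\Theta$. The point $x+tu_i$ lies in the simplex exactly when $-1<t<b_i/(1-b_i)$, so $p_{(u_i,0)}(x)=b_i$.

Equality therefore holds in item 1 of Theorem 5. Given positive levels with $\sum_i\alpha_i>1$, choosing $b_i<\alpha_i$ produces a contradiction.

### 3.2 Families that are not log-concave

Given a family, its *$k$-group model* consists of $k$ independent observations from it, each with its own parameter. If the family is log-concave, so is this model, and three tests of level $(\frac13,\frac13)$ are never contradictory. Every other family lies at the opposite extreme.

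**Theorem 8.** *Under Assumption 1, suppose that the family is not log-concave. For every $\alpha>0$, some $k$-group model has three linear hypotheses that cover $\Theta^k$ and whose p-values, with positive probability, are all smaller than $\alpha$.*

Hence, the logical behavior of the optimal tests characterizes log-concavity.

## 4 Compatible tests for many groups

The level in Corollary 6 decreases with the dimension. This section gives two ways to remove that dependence in the following setting.

**Assumption 9.** There are $k$ independent groups. Group $j$ has $n_j$ i.i.d. observations from a one-dimensional log-concave family with natural parameter $\theta_j\in\Theta_j$. The families may differ between groups. $X_j$ is the total of group $j$, so that $h(x)=\prod_jh_j(x_j)$. We write $\psi_j=-\log h_j$.

### 4.1 Hypotheses about few groups

The contradiction in Example 4 uses a hypothesis that involves many groups. This feature is necessary.

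**Theorem 10.** *Under Assumption 9, let $\alpha\le2^{-s}$. The $(\alpha,\alpha)$-level tests of linear hypotheses in which $u$ has at most $s$ nonzero entries are never contradictory.*

Thus 5% tests that involve up to four groups each, such as tests of interaction contrasts, can be combined freely. Also, pairwise comparisons of level at most $\frac14$ never form a cycle. The same constant appears in the theory of nontransitive dice (Usiskin, 1964).

### 4.2 Groups with replicates

One can also keep all linear hypotheses and require a minimum size for each group.

**Definition 11.** The *critical level* $\alpha_n^*$ is the supremum of the $\alpha\in[0,\frac12]$ such that every model in Assumption 9 with $\min_jn_j\ge n$ is $\alpha$-compatible. For $\nu>0$, let $\gamma_\nu=\mathbb P(Z\le\nu)$, where $Z\sim\mathrm{Gamma}(\nu+1,1)$.

**Theorem 12.**

1. *$\alpha_1^*=\alpha_2^*=0$.*
2. *$\alpha_3^*\ge\frac1{40}$. Specifically, if every $n_j\ge3$, then $\hat\theta=\nabla\psi(x)$ belongs to $\Theta$ and satisfies the conclusion of every $(\frac1{40},\frac1{40})$-level test.*
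3. *$\alpha_n^*\le\gamma_{n-1}$ for $n\ge2$, and*

$$
\alpha_n^*=\frac12-\frac{2}{3\sqrt{2\pi n}}+O\!\left(\frac1n\right).
$$

That is, three observations per group ensure that every equal-tailed conditional 95% interval, for every $u\cdot\theta$, contains $u\cdot\hat\theta$. This holds at all sample points and for any number of groups. With two observations, no confidence level has such a guarantee, whichever estimator is used.

The estimator $\hat\theta$ is familiar from Hudson's (1978) identity. It is the parameter value under which the observed $x$ is the mode. The third observation matters because a threefold convolution of a log-concave density has a bounded second derivative, whereas a twofold convolution may have a corner.

**Example 13 (Exponential lifetimes).** Return to Example 4, now with $n\ge2$ lifetimes per group. Then $\psi_j(y)=-(n-1)\log y$, up to a constant. By Lemmas 15 and 17, the largest level that is safe for every number of groups is exactly $\gamma_{n-1}$. A second lifetime per group raises this level from $0$ to $1-2/e\approx0.26$.

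## 5 Final remarks

Optimal agnostic tests of linear hypotheses need not be coherent, but log-concavity keeps them from contradicting each other at small levels. The safe level is exactly $1/(d+1)$ over all log-concave families. It is free of the dimension for independent groups with at least three observations each.

We do not expect the constant $1/40$ to be sharp. Our results give only $0.025\le\alpha_3^*\le1-5e^{-2}\approx0.32$. We also leave open whether a fixed number of replicates gives a dimension-free level when the coordinates of each observation are dependent.

## References

Ball, K. (1988) Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 88, 69–84.

Bar-Lev, S. K. and Hoessly, L. (2026) Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

Berg, N. (2004) No-decision classification: an alternative to testing for statistical significance. *J. Socio-Economics*, 33, 631–650.

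Bobkov, S. G. and Chistyakov, G. P. (2015) On concentration functions of random variables. *J. Theoret. Probab.*, 28, 976–988.

Brown, L. D. (1986) *Fundamentals of Statistical Exponential Families*. IMS.

Bubeck, S. and Eldan, R. (2015) The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

Cordero-Erausquin, D., Fradelizi, M., Paouris, G. and Pivovarov, P. (2013) Volume of the polar of random sets and shadow systems. arXiv:1311.3690.

Coscrato, V., Izbicki, R. and Stern, R. B. (2018) Agnostic tests can control the type I and type II errors simultaneously. arXiv:1805.04620.

Esteves, L. G., Izbicki, R., Stern, J. M. and Stern, R. B. (2016) The logical consistency of simultaneous agnostic hypothesis tests. *Entropy*, 18, 256.

Hudson, H. M. (1978) A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.*, 6, 473–484.

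Lehmann, E. L. (1957) A theory of some multiple decision problems, I. *Ann. Math. Statist.*, 28, 1–25.

Lehmann, E. L. and Romano, J. P. (2005) *Testing Statistical Hypotheses*, 3rd edn. Springer.

Nesterov, Y. and Nemirovskii, A. (1994) *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Reimann, B. F., Izbicki, R., Stern, J. M., Stern, R. B. and Esteves, L. G. (2022) Logical coherence in Bayesian simultaneous three-way hypothesis tests. arXiv:2204.01495.

Rockafellar, R. T. (1970) *Convex Analysis*. Princeton University Press.

Saumard, A. and Wellner, J. A. (2014) Log-concavity and strong log-concavity: a review. *Statist. Surv.*, 8, 45–114.

Schervish, M. J. (1996) P values: what they are and what they are not. *Amer. Statist.*, 50, 203–206.

Usiskin, Z. (1964) Max-min probabilities in the voting paradox. *Ann. Math. Statist.*, 35, 857–862.

## 6 Demonstrations

**Proof of Theorem 5.** Ball's theorem states that, if $F$ is log-concave, integrable and positive near the origin, then $v\mapsto\left(\int_0^\infty F(tv)\,dt\right)^{-1}$ is subadditive (Ball, 1988; Cordero-Erausquin et al., 2013, Theorem 3.1). Symmetry of $F$ is not required. Apply it to $F(y,s)=e^sh(x+y)$ restricted to a ball, and let the radius grow. It follows that

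$$
N(u,c)=\left(\int_0^\infty e^{ct}h(x+tu)\,dt\right)^{-1}\in[0,\infty)
$$

is subadditive on $\mathbb R^{d+1}$.

*Item 1.* The inequalities $u_i\cdot\theta>c_i$ have no common solution in the convex set $\Theta$. Hence, there are weights $w_i\ge0$, not all zero, such that $\sum_iw_i(u_i\cdot\theta-c_i)\le0$ on $\Theta$ (Rockafellar, 1970, Theorem 21.1). Discard the hypotheses of weight zero and rescale the others. Then $v_0=(u_0,c_0):=\sum_iv_i$ satisfies $u_0\cdot\theta\le c_0$ on $\Theta$.

We claim that $N(v_0)=0$. Otherwise, the integral that defines it is finite. Let $\bar\psi$ be the lower semicontinuous hull of $\psi$, which agrees with $\psi$ at $x+tu_0$ for all but at most one $t>0$. Some $t>0$ then satisfies $\bar\psi(x+tu_0)>\psi(x)+c_0t$. Since $\bar\psi$ is the supremum of its affine minorants, one of them, $\ell$, satisfies

$$
\ell(x+tu_0)>\psi(x)+c_0t\ge\ell(x)+c_0t.
$$

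Its gradient $\eta$ has $u_0\cdot\eta>c_0$, and $e^{\eta\cdot y}h(y)$ is bounded. For $\theta\in\Theta$, the exponential decay of $f_\theta$ now gives $(1-\epsilon)\eta+\epsilon\theta\in\Theta$ for all $\epsilon\in(0,1)$. For small $\epsilon$, this point violates the bound on $u_0\cdot\theta$. This proves the claim.

Since $v_i=v_0+\sum_{j\ne i}(-v_j)$, subadditivity gives $N(v_i)\le\sum_{j\ne i}N(-v_j)$. Therefore,

$$
p_{v_i}(x)=\frac{N(-v_i)}{N(v_i)+N(-v_i)}\ge\frac{N(-v_i)}{\sum_jN(-v_j)}.
$$

Summing over $i$ proves item 1.

*Item 2.* Apply item 1 to $H_{-v},H_{v_1},\dots,H_{v_m}$.

*Item 3.* Suppose that the tests are contradictory, and discard the agnostic ones. If $H_{v_i}$ is accepted, then $p_{-v_i}(x)<\beta_i$ and $\Theta\setminus H_{-v_i}\subseteq H_{v_i}$. Replace each such $v_i$ by $-v_i$. The resulting hypotheses cover $\Theta$ and their p-values sum to less than 1, which is impossible by item 1. ∎

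**Proof of Corollary 6.** Conclusions are convex subsets of $\mathbb R^d$. By Theorem 5, any $d+1$ of them intersect. By Helly's theorem, so do any finitely many. ∎

**Proof of Theorem 8.** A *block* is a tuple $(x;a_1,a_2,a_3)$ with $x\in\mathcal X$, $a_i\in\mathbb R^d$ and $a_1+a_2+a_3=0$. Its function is

$$
t\mapsto\sum_{i=1}^3\psi(x+ta_i)-3\psi(x).
$$

Let $\mathcal G$ be the set of finite sums of such functions. Each $G\in\mathcal G$ is finite and continuous on an open interval around $0$, and is $+\infty$ elsewhere. Adding a linear function to $\psi$ does not change $G$. Hence, by the decay of $f_\theta$, $G$ is bounded below, and it grows at least linearly in $|t|$ if some $a_i\ne0$.

It suffices to find $G\in\mathcal G$ with

$$
\inf_{t<0}G(t)<\mu:=\inf_{t\ge0}G(t).\tag{1}
$$

Indeed, repeat each block of $G$ $r$ times, and assign to each copy three groups with observed values $(x,x,x)$. On these groups, let $u_1,u_2,u_3$ have entries $(a_1,a_2,a_3)$, $(a_2,a_3,a_1)$ and $(a_3,a_1,a_2)$. Each $u_i$ is orthogonal to the points $(\theta,\dots,\theta)$, so $H_{(u_i,0)}$ is a linear hypothesis. The three hypotheses cover the parameter space because $u_1+u_2+u_3=0$. Each has p-value

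$$
\int_0^\infty e^{-rG}\Big/\int_{-\infty}^\infty e^{-rG}.
$$

The numerator is at most $e^{-(r-1)\mu}\int e^{-G}$. By (1), the denominator is at least $\delta e^{-r(\mu-\delta)}$ for some $\delta>0$. Thus the p-values tend to $0$ as $r\to\infty$. By continuity, they are also small near the chosen sample point.

We now construct $G$. Since $\psi$ is continuous and not convex on $\mathcal X$, it is not midpoint convex. Hence, some block $(x;a,-a,0)$ has an even function $G_0$ with $m:=\inf G_0<0$. We take $G=LG_0+G_1$, where $L$ is a large integer and $G_1$ breaks the symmetry.

*Case $\mathcal X\ne\mathbb R^d$.* Let $t_1=\inf\{t>0:\inf_{[0,t]}G_0=m\}$, which is positive and finite, and let $\tau=2t_1/3$. Some line meets $\mathcal X$ in an interval with a finite endpoint. Take $x'$ in this interval close to that endpoint, and choose $a'$ so that the endpoint is $x'+\tau a'$. The function $G_1$ of the block $(x';a',-a'/2,-a'/2)$ is then finite exactly on $(-2\tau,\tau)$.

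Since $\tau<t_1<2\tau$, we have $m':=\inf_{[0,\tau]}G_0>m$, and $G_0(s)<m'$ for some $s\in(-2\tau,0)$. For large $L$,

$$
G(s)<Lm'+\inf G_1\le\inf_{t\ge0}G(t).
$$

*Case $\mathcal X=\mathbb R^d$.* Choose $0<t_1<t_2$ such that $G_0\ge m/2$ on $[0,\infty)\setminus[t_1,t_2]$. The function $\psi$ is not a quadratic polynomial, since a nonconvex quadratic would give $\Theta=\emptyset$. Therefore, its convolution $\tilde\psi$ with some smooth compactly supported density has a nonzero third directional derivative, $\partial_{a'}^3\tilde\psi(x')$. Set

$$
\tilde G(t)=\tilde\psi(x'+2ta')+2\tilde\psi(x'-ta')-3\tilde\psi(x').
$$

Then $\tilde G(t)-\tilde G(-t)=2t^3\partial_{a'}^3\tilde\psi(x')+O(t^5)$. After shrinking $a'$ and possibly changing its sign, this difference is positive on $[t_1,t_2]$.

The function $\tilde G$ is an average of block functions. Approximate it uniformly on $[-t_2,t_2]$ by a finite average with rational weights, and clear the denominators. This yields $G_1\in\mathcal G$ with $G_1(t)>G_1(-t)$ on $[t_1,t_2]$. For large $L$, the minimum of $G$ over $[0,\infty)$ is attained at some $t\in[t_1,t_2]$. There, $G(-t)<G(t)$, which proves (1). ∎

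**Lemma 14.** *Let $\theta\in\Theta$. If $p_{(u,u\cdot\theta)}(x)\ge\alpha$ and $p_{(-u,-u\cdot\theta)}(x)\ge\alpha$, then $\theta$ satisfies the conclusion of the $(\alpha,\alpha)$-level test of $H_{(u,c)}$, for every $c$.*

*Proof.* Since $p_{(u,c)}$ increases with $c$, rejection implies $c<u\cdot\theta$ and acceptance implies $c>u\cdot\theta$. ∎

**Proof of Theorem 10.** The probability $\mathbb P_{\theta_j}(X_j>x_j)$ is continuous in $\theta_j$ and tends to $0$ and $1$ at the ends of $\Theta_j$. At a finite end, this holds because the normalizing integral diverges there. Choose $\tilde\theta_j$ so that this probability is $\frac12$. By Lemma 14, it suffices to show that $p_{(u,u\cdot\tilde\theta)}(x)\ge2^{-s}$ whenever $u$ has exactly $s$ nonzero entries.

For these entries, let $T_j$ be independent variables with densities $g_j(t)\propto e^{\tilde\theta_ju_jt}h_j(x_j+tu_j)$ and survival functions $S_j$. Each has median $0$. Let $J$ be the open interval on which $g=\prod_jg_j$ is positive. On $J$, the density of $\min_jT_j$ is $\Lambda g$, where

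$$
\Lambda=\sum_j\prod_{l\ne j}\frac{S_l}{g_l}.
$$

Log-concave densities have nondecreasing hazard rates, so $\Lambda$ is nonincreasing. Also, $\min_jT_j<\sup J$ almost surely, and $\mathbb P(\min_jT_j>0)=2^{-s}$. Therefore,

$$
2^{-s}\le\Lambda(0)\int_0^\infty g,\qquad 1-2^{-s}\ge\Lambda(0)\int_{-\infty}^0g.
$$

The p-value is $\int_0^\infty g\big/\int g$, which is thus at least $2^{-s}$. ∎

**Lemma 15.** *In a log-concave family, suppose that $\hat\theta=\nabla\psi(x)$ exists, belongs to $\Theta$, and satisfies $p_{(u,u\cdot\hat\theta)}(x)<\alpha\le\frac12$ for some $u$. Then the $r$-group model is not $\alpha$-compatible for large $r$.*

*Proof.* Choose $c>u\cdot\hat\theta$ with $p_{(u,c)}(x)<\alpha$. At $(x,\dots,x)$, each hypothesis $u\cdot\theta^{(i)}\le c$ is rejected. The hypothesis $\sum_iu\cdot\theta^{(i)}\le rc$ has p-value $\int_0^\infty g^r\big/\int g^r$, where $g(t)=e^{ct}h(x+tu)/h(x)$.

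The function $g$ is log-concave and integrable, with $g(0)=1$ and $g'(0)>0$. Hence, $g\le1$ on $(-\infty,0]$ and $g>1$ just to the right of $0$. The p-value therefore tends to $1$, and the hypothesis is accepted for large $r$. ∎

**Lemma 16.** *Let $f$ be a log-concave probability density on $\mathbb R$, $n\ge3$, $g=f^{*n}$ and $M=\max g$.*

1. *$g$ is differentiable, and $g'$ is Lipschitz on $\mathbb R$ with constant $472M^3$.*
2. *$-(\log g)''\ge(8/9)^3g^2$ almost everywhere on $\{g>0\}$.*

*Proof. Item 1.* Split $n=m_1+m_2+m_3$ into parts that differ by at most one. Then $n^3\le32m_1m_2m_3$. Let $g_i=f^{*m_i}$ and $M_i=\sup g_i$. By unimodality, the distributional derivative $g_i'$ is a difference of two positive measures of mass $M_i$. So $g_1'*g_2'$ is a difference of two positive measures of mass $2M_1M_2$, and

$$
|g''|=|g_1'*g_2'*g_3|\le2M_1M_2M_3.
$$

For a log-concave density, the variance times the squared supremum lies in $[\frac1{12},1]$ (Bobkov and Chistyakov, 2015). If $f$ has variance $\sigma^2$, it follows that

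$$
M_1M_2M_3\le\frac{1}{\sigma^3\sqrt{m_1m_2m_3}}\le\sqrt{32\cdot12^3}\,M^3<236M^3.
$$

*Item 2.* We quantify the proof, through monotone scores, that convolution preserves log-concavity (see Saumard and Wellner, 2014).

It suffices to treat $f$ convolved with a normal density. Indeed, as the normal variance vanishes, the $n$-fold convolutions converge uniformly to $g$. The inequality passes to the limit in the sense of distributions, and then holds almost everywhere by item 1. After this smoothing, all the densities below are smooth and positive, decay exponentially, and have scores of at most linear growth. This justifies the differentiations and integrations by parts.

Let $m=\lfloor n/2\rfloor$, $\lambda=m/n$, $g_1=f^{*m}$ and $g_2=f^{*(n-m)}$. Fix $x$, and let $Y$ have density $\rho(y)=g_1(y)g_2(x-y)/g(x)$. Define the nondecreasing functions

$$
A(y)=-(\log g_1)'(y),\qquad B(y)=(\log g_2)'(x-y).
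$$

We have $g'(x)/g(x)=\mathbb EB(Y)=-\mathbb EA(Y)$ and $g''(x)/g(x)=-\mathbb E[A(Y)B(Y)]$. Hence,

$$
-(\log g)''(x)=\operatorname{Cov}(A(Y),B(Y)).
$$

Set $a(y)=\int_y^\infty(A-\mathbb EA(Y))\rho$, and define $b$ from $B$ in the same way. Both are nonnegative, and $a+b=\rho$ because $A+B=-\rho'/\rho$. By exchangeability of the $n$ summands, $\mathbb EY=\lambda x$. Differentiating in $x$ gives $\operatorname{Cov}(Y,B(Y))=\lambda$. That is,

$$
\int b=\lambda,\qquad\int a=1-\lambda.
$$

Let $y_0$ be the median of $Y$, $a_0=a(y_0)$ and $b_0=b(y_0)$. Conditionally on either side of $y_0$, $A(Y)$ and $B(Y)$ have nonnegative covariance. Their conditional means differ from their means by $\pm2a_0$ and $\pm2b_0$. The law of total covariance gives

$$
-(\log g)''(x)\ge4a_0b_0.\tag{2}
$$

As a function of $\mathbb P(Y\le y)$, $a(y)$ has derivative $\mathbb EA(Y)-A(y)$, and so is concave. By Jensen's inequality, $\int a\rho\le a_0$. Similarly, $\int b\rho\le b_0$.

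Now use the Cauchy–Schwarz inequality, and then Jensen's inequality for the probability densities $a/(1-\lambda)$ and $b/\lambda$:

$$
g(x)^{-1/2}\ge\int\sqrt\rho=\int(a+b)\rho^{-1/2}
\ge\frac{(1-\lambda)^{3/2}}{\sqrt{a_0}}+\frac{\lambda^{3/2}}{\sqrt{b_0}}
\ge\frac{2(\lambda(1-\lambda))^{3/4}}{(a_0b_0)^{1/4}}.
$$

Together with (2), this yields $-(\log g)''(x)\ge(4\lambda(1-\lambda))^3g(x)^2$. Finally, $4\lambda(1-\lambda)\ge8/9$. ∎

The next lemma uses the self-concordance estimates of Nesterov and Nemirovskii (1994).

**Lemma 17.** *Under Assumption 9, suppose that each $h_j$ is continuous on $\mathbb R$. Suppose also that each $\psi_j$ is $C^3$ on its domain, with $\psi_j''>0$ and $|\psi_j'''|\le2\nu^{-1/2}(\psi_j'')^{3/2}$. Then the model is $\gamma_\nu$-compatible.*

*Proof.* Let $\hat\theta=\nabla\psi(x)$. Each convex function $\psi_j(y)-\hat\theta_jy$ has a strict minimum at $x_j$, and so grows at least linearly. Thus $\hat\theta\in\Theta$.

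Let $G(t)=\psi(x+tu)-\psi(x)-tu\cdot\hat\theta$, with $u$ scaled so that $G''(0)=\nu$. Since $\sum_jz_j^{3/2}\le(\sum_jz_j)^{3/2}$ for $z_j\ge0$, we have $|G'''|\le2\nu^{-1/2}(G'')^{3/2}$. That is, $(\nu/G'')^{1/2}$ is 1-Lipschitz, and it equals $1$ at $0$. Integrating the resulting bounds on $G''$ twice gives

$$
e^{-G(t)}\ge(1-t)^\nu e^{\nu t}\quad(0\le t<1),\qquad e^{-G(-t)}\le(1+t)^\nu e^{-\nu t}\quad(t\ge0).
$$

The first bound holds on all of $[0,1)$ because $e^{-G}$ is continuous and so cannot vanish earlier. The substitutions $y=\nu(1\mp t)$ turn both right sides into the same multiple of $y^\nu e^{-y}$. Hence, $p_{(u,u\cdot\hat\theta)}(x)\ge\gamma_\nu$ for every $u$, and Lemma 14 applies. ∎

**Lemma 18.** *There are absolute constants $n_0$ and $C$ with the following property. For every $n\ge n_0$ and every log-concave density $f$ on $\mathbb R$, the function $\psi=-\log f^{*n}$ is $C^3$ on its domain, $\psi''>0$, and*

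$$
|\psi'''|\le(2n^{-1/2}+Cn^{-1})(\psi'')^{3/2}.
$$

*Proof.* The claim at a point $x$ is unaffected by exponential tilting and by affine changes of variable. Since the natural parameter space is open, some tilt of $f$ has mean $x/n$ (Brown, 1986, Theorem 3.6). We may thus assume that $x=0$ and that $f$ has mean $0$ and variance $1$. Its third moment then satisfies $|\kappa|\le2$ (Bubeck and Eldan, 2015, Lemma 2).

These standardized log-concave laws form a weakly compact class with bounded fourth moments. Since $f$ is unimodal and $f\le1$, its characteristic function satisfies $|\hat f(\xi)|\le2/|\xi|$. Hence, $f^{*n}$ is $C^3$ for $n\ge5$. By compactness, for each $\delta>0$, $|\hat f|$ is also uniformly bounded away from $1$ on $|\xi|\ge\delta$.

Let $q(z)=\sqrt n\,f^{*n}(\sqrt n\,z)$. For $0\le j\le3$,

$$
q^{(j)}(0)=\frac1{2\pi}\int(-i\xi)^j\hat f(\xi/\sqrt n)^n\,d\xi.
$$

By the preceding bounds, the range $|\xi|>\delta\sqrt n$ contributes an exponentially small amount, uniformly in $f$. For a small absolute $\delta$, Taylor's formula gives, on the remaining range,

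$$
\left|\hat f(\xi/\sqrt n)^n-e^{-\xi^2/2}\left(1+\frac{\kappa(i\xi)^3}{6\sqrt n}\right)\right|\le\frac{C'}n(\xi^4+\xi^6)e^{-\xi^2/4},
$$

where $C'$ is absolute. So, up to a uniform $O(1/n)$, $q$ and its first three derivatives agree at $0$ with those of

$$
\frac{e^{-z^2/2}}{\sqrt{2\pi}}\left(1+\frac{\kappa(z^3-3z)}{6\sqrt n}\right).
$$

Therefore, $(\log q)''(0)=-1+O(1/n)$ and $(\log q)'''(0)=\kappa n^{-1/2}+O(1/n)$. ∎

**Proof of Theorem 12.** *Item 1.* Take $m$ groups, each with two observations from the truncated exponential family on $(0,1)$. Then $\Theta=\mathbb R^m$ and $h_j(y)=\min(y,2-y)$ on $(0,2)$. Let $x_j=1-\epsilon$ and $u=(1,\dots,1)$, so that $u\cdot\hat\theta=-m/(1-\epsilon)$.

As $\epsilon\downarrow0$, $p_{(u,u\cdot\hat\theta)}(x)$ tends to $I_+/(I_++I_-)$, where

$$
I_+=\int_0^1(1-t)^me^{-mt}\,dt\le\frac1{2m},\qquad
I_-=\int_0^1(1-t)^me^{mt}\,dt\ge\int_0^{1/\sqrt m}(1-mt^2)\,dt=\frac2{3\sqrt m}.
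$$

This p-value can thus be made smaller than any $\alpha>0$. By Lemma 15, a model with $rm$ such groups is not $\alpha$-compatible for large $r$. Hence, $\alpha_1^*\le\alpha_2^*=0$.

*Item 2.* By Lemma 16, each $\psi_j$ is differentiable and strictly convex. As in Lemma 17, $\hat\theta\in\Theta$. Let $g_j$ be the density of $X_j$ under $\hat\theta_j$. Its mode is $x_j$. Set

$$
M_j=g_j(x_j),\qquad q_j(z)=g_j(x_j+z/M_j)/M_j.
$$

Lemma 16 applies to the density $q_j$, which has maximum $q_j(0)=1$. Its first item gives $q_j(z)\ge1-236z^2$.

Its second item states that $D=-\log q_j$ satisfies $D''\ge\omega^2e^{-2D}$, where $\omega^2=(8/9)^3$. For $z>0$, multiply by $2D'$ and integrate to obtain $(D')^2\ge\omega^2(1-e^{-2D})$. That is, $(\operatorname{arcosh}e^D)'\ge\omega$. The case $z<0$ is symmetric, so

$$
1-236z^2\le q_j(z)\le\operatorname{sech}(\omega z).\tag{3}
$$

Given $u$, let $w_j=M_ju_j$, with $u$ scaled so that $\sum_jw_j^2=1$. Then

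$$
p_{(u,u\cdot\hat\theta)}(x)=\frac{I_+}{I_++I_-},\qquad I_\pm=\int_0^\infty\prod_jq_j(\pm w_jt)\,dt.
$$

By (3), the integrand is at least $1-236t^2$ when $236t^2\le1$. Hence, $I_+\ge2/(3\sqrt{236})$.

If some $w_j^2>\frac12$, then $I_-\le1/|w_j|<\sqrt2$, because $q_j$ integrates to $1$ and the other factors are at most $1$. Otherwise, use that $s\mapsto\log\cosh\sqrt s$ is concave and vanishes at $0$. This gives

$$
\log\cosh(\omega w_jt)\ge2w_j^2\log\cosh(\omega t/\sqrt2).
$$

Since $\omega/\sqrt2=16/27$, summing over $j$ and using (3) yields $I_-\le\int_0^\infty\operatorname{sech}^2(16t/27)\,dt=27/16$. In both cases,

$$
\frac{I_-}{I_+}\le\frac{27}{16}\cdot\frac{3\sqrt{236}}2<39.
$$

Thus $p_{(u,u\cdot\hat\theta)}(x)>\frac1{40}$ for every $u$, and Lemma 14 applies.

*Item 3.* Consider one group of $n\ge2$ exponential lifetimes with total $x=n-1$. Then $\hat\theta=-1$ and $p_{(-1,1)}(x)=\gamma_{n-1}$. By Lemma 15, $\alpha_n^*\le\gamma_{n-1}$.

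For $n\ge n_0$, Lemmas 17 and 18 give $\alpha_n^*\ge\gamma_\nu$, where $2\nu^{-1/2}=2n^{-1/2}+Cn^{-1}$. Finally, the $\mathrm{Gamma}(\nu+1,1)$ law has skewness $2(\nu+1)^{-1/2}$, and $\nu$ lies $(\nu+1)^{-1/2}$ standard deviations below its mean. Its one-term Edgeworth expansion gives

$$
\gamma_\nu=\frac12-\frac2{3\sqrt{2\pi\nu}}+O\!\left(\frac1\nu\right).
$$

Both bounds on $\alpha_n^*$ therefore have the stated expansion. ∎
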